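# The Exact Convergence Factor of a Relaxation Method for Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia, Zhao, and Zhao proved that their relaxation method for anisotropic total variation denoising converges if the relaxation parameter $t$ and the step size $\tau$ satisfy $0<t<2$ and $0<\tau\le(2-t)/4$. Their theorem gives no rate. For images of size $N\times N$, we show that the method is governed by the number

$$\rho=\max\Big\{|1-t|,\ \ 1-4t\tau\sin^2\frac{\pi}{2N^2},\ \ 8t\tau\cos^2\frac{\pi}{2N}-1\Big\}.$$

The method converges for all images and all initial dual vectors (required to be feasible when $t\le1$) if and only if $\rho<1$. In that case $\rho$ is exactly its worst-case linear convergence factor over these data. No strict complementarity is assumed. If $\rho<1$ and $5N^{-4}\le t\le 2-15N^{-4}$, the error after $k$ steps from any feasible start is at most $c\rho^k$ for every $k$, with an explicit constant $c$ independent of the image. For the zero initial vector, fixed $t<2$, and fixed $\tau\le 1/(4t)$, the worst-case factor is $1-\Theta(N^{-4})$. The exact factor comes from a theorem valid for an arbitrary difference scheme with an $\ell_1$ penalty.

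**Key words and phrases:** image denoising, total variation, relaxation methods, linear convergence, error bounds, algebraic connectivity.

**AMS Mathematics Subject Classification:** 94A08, 65K10, 90C20, 05C50.

**Abbreviated Title:** Convergence Factor of a Relaxation Method.

## §1. Introduction

We identify an $N\times N$ image, $N\ge2$, with a vector in $\mathbb R^n$, where $n=N^2$. The Euclidean inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the $\ell_1$ norm is written $\|\cdot\|_1$. Let $D$ be a real $m\times n$ matrix without zero rows. Given a noisy image $f$ and a number $\mu>0$, we seek the unique solution $u^*$ of

$$\min_u\Big[\|Du\|_1+\frac\mu2\|u-f\|^2\Big].\tag{1.1}$$

The main example is $D=\nabla$, the matrix that lists the $m=2N(N-1)$ differences $u(i,j)-u(i-1,j)$ and $u(i,j)-u(i,j-1)$. Then (1.1) is the anisotropic form of the TV (total variation) model of Rudin, Osher, and Fatemi [14]. In §§2–4, both $D$ and $n$ are arbitrary.

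Fix $\lambda>0$ and $t>0$. Put $\tau:=\lambda/\mu$ and $K:=[-1/\lambda,1/\lambda]^m$, and let $cut(\cdot,1/\lambda)$ be the orthogonal projection onto $K$. Starting from a vector $b^0$, the relaxation method computes, for $k=0,1,\dots$,

$$u^{k+1}:=f-\tau D^Tb^k,\qquad y^k:=cut(b^k+Du^{k+1},1/\lambda),\qquad b^{k+1}:=(1-t)b^k+ty^k.\tag{1.2}$$

If $t\le1$, we call $b^0$ **admissible** when $b^0\in K$. If $t>1$, the iterates may leave $K$ in any case, and every $b^0\in\mathbb R^m$ is called admissible. The **convergence factor** of a run is $\limsup_{k}\|u^k-u^*\|^{1/k}$.

For $D=\nabla$ and $b^0=0$, Jia, Zhao, and Zhao [5, Theorem 1] proved that $u^k\to u^*$ whenever $0<t<2$ and $\tau\le(2-t)/4$. Their proof shows that $\sum_k\|u^k-u^*\|^2$ is finite. It gives no linear rate, and it does not cover the values $t=\tau=1/2$ used in their experiments.

Two constants will be needed. Let $L$ be the largest eigenvalue of $DD^T$, and let

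$$\kappa:=\text{the smallest positive eigenvalue occurring among all principal submatrices of }DD^T.$$

Thus every nonzero eigenvalue of every principal submatrix of $DD^T$ lies in $[\kappa,L]$.

The scheme (1.2) is a relaxed projected gradient method for the problem dual to (1.1), so the theory of forward-backward splitting applies to it. Convergence holds if $\tau L<2(2-t)$; see Giselsson [3]. It holds if $t\le1$ and $t\tau L<2$; see Salzo [15], and Mangasarian [10] for an early condition of this type. It also holds if $\tau L\le1$ and $t<2$, by a result of Condat, Kitahara, Contreras, and Hirabayashi [1] on quadratic objectives.

Rates are more delicate. For strongly convex objectives and $t=1$, exact worst-case rates are given by Taylor, Hendrickx, and Glineur [16]. But $\nabla\nabla^T$ has a kernel of dimension $(N-1)^2$, so the dual TV problem is not strongly convex. Two kinds of results are available in this situation.

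Results of the first kind rest on error bounds, following Hoffman [4] and Luo and Tseng [9]. Necoara, Nesterov, and Glineur [11] obtained explicit global estimates. For $t=1$ and $\tau=1/L$, their theorem, used with the constant in Lemma 1 below, gives the factor $\sqrt{(L-\kappa)/(L+\kappa)}$. For estimates with longer steps under the Polyak–Łojasiewicz inequality, see Kong, Jiang, and He [6]. Nishihara, Jegelka, and Jordan [12] used spectral graph theory to bound, from above and below, the rate of a related alternating projection method.

Results of the second kind are sharp but local; see Liang, Fadili, and Peyré [8]. The closest to our subject is that of Ye, Möllenhoff, Wu, and Cremers [17] on total variation on graphs. They take $t=1$, assume strict complementarity, and obtain a rate that applies after the active set has been identified. They also point out that the global Hoffman bound is hard to compute even for small graphs.

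In this paper we obtain a rate that is both global and exact. Define

$$\rho:=\max\{\,|1-t|,\ 1-t\tau\kappa,\ t\tau L-1\,\}.\tag{1.3}$$

Note that $\rho<1$ if and only if $t<2$ and $t\tau L<2$. We prove that (1.2) converges for all $f$ and all admissible $b^0$ precisely when $\rho<1$, and that the largest convergence factor over these data is then equal to $\rho$. So $\rho$ plays the part for the nonlinear scheme (1.2) that the spectral radius plays for a linear scheme. Its least value over $t$ and $\tau$ is $(L-\kappa)/(L+\kappa)$, the square of the factor quoted above from [11].

The paper is arranged as follows. In §2 we prove an error bound for averages of dual vectors. In §3 we derive error estimates that hold from the first step. In §4 we determine the convergence factor and the region of convergence. In §5 we evaluate $\rho$ for the TV model and treat the initial vector $b^0=0$. In §6 we summarize the results and state what remains open.

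## §2. Error Bounds for the Dual Variables

Let

$$S:=\{b\in K:\ f-\tau D^Tb=u^*\}.$$

By the optimality condition for (1.1), there is $p\in S$ such that $\lambda p$ is a subgradient of $\|\cdot\|_1$ at $Du^*$. Equivalently, $p$ maximizes $\langle Du^*,\cdot\rangle$ over $K$. Since $\langle Du^*,b\rangle=\langle u^*,D^Tb\rangle$ is constant on $S$, every point of $S$ is such a maximizer. Hence

$$p=cut(p+Du^*,1/\lambda)\qquad\forall\,p\in S.\tag{2.1}$$

Let $\pi$ be the orthogonal projection onto the compact convex set $S$. We shall often use the inequality

$$\langle b-\pi(b),\,\pi(b)-p\rangle\ge0\qquad\forall\,b\in\mathbb R^m,\ p\in S.\tag{2.2}$$

The first lemma is a form of Hoffman's bound [4]. Its proof uses the classical idea of conformal decomposition (see [13]). We include it because the precise constant matters.

**Lemma 1.** *If $b\in K$ and $x=b-\pi(b)$, then $\|D^Tx\|^2\ge\kappa\|x\|^2$.*

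*Proof.* Say that $z$ conforms to $x$ if each $z_i$ is a nonnegative multiple of $x_i$. Let $P$ be the polyhedron of all $z$ that conform to $x$ and satisfy $D^Tz=D^Tx$. It contains $x$.

Suppose that $P$ is unbounded. Then some $h\ne0$ conforms to $x$ and satisfies $D^Th=0$. For small $\varepsilon>0$, each coordinate of $\pi(b)+\varepsilon h$ lies between the corresponding coordinates of $\pi(b)$ and $b$. So this point lies in $K$, and therefore in $S$. Since $\langle h,x\rangle>0$, it is closer to $b$ than $\pi(b)$ is, which is impossible.

Thus $P$ is a polytope, and it has a vertex $z$ with $\|z\|\ge\|x\|$. The rows of $D$ indexed by the support of $z$ are linearly independent. Otherwise there would be $h\neq0$, supported there, with $D^Th=0$, and $z\pm\varepsilon h$ would lie in $P$ for small $\varepsilon$. The corresponding principal submatrix of $DD^T$ is therefore positive definite, and

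$$\|D^Tx\|^2=\|D^Tz\|^2\ge\kappa\|z\|^2\ge\kappa\|x\|^2.\qquad\square$$

We shall apply this bound to averages of consecutive iterates, in which oscillating components of the error cancel. Since $\pi$ is not linear, averaging produces a defect. The next lemma bounds it.

**Lemma 2.** *Let $z_0,\dots,z_q\in\mathbb R^m$ and $c_0,\dots,c_q\ge0$, with $c:=\sum_ic_i>0$. Suppose that $z:=c^{-1}\sum_ic_iz_i$ lies in $K$. Put $p_i:=\pi(z_i)$, $x_i:=z_i-p_i$, and*

$$\zeta:=\sum_ic_ix_i,\qquad \Omega:=\sum_{i<j}c_ic_j\langle x_j-x_i,\,p_j-p_i\rangle.$$

*Then $\|D^T\zeta\|^2\ge\kappa'(\|\zeta\|^2-2\Omega)$ for every $\kappa'\in[0,\kappa]$.*

*Proof.* Let $v:=c(z-\pi(z))=\zeta+\sum_jc_j(p_j-\pi(z))$. Then $D^Tv=D^T\zeta$. By (2.2) we have $\langle x_i,p_i-\pi(z)\rangle\ge0$. Hence

$$\langle\zeta,v\rangle=\|\zeta\|^2+\sum_{i,j}c_ic_j\langle x_i,p_j-\pi(z)\rangle\ge\|\zeta\|^2+\sum_{i,j}c_ic_j\langle x_i,p_j-p_i\rangle=\|\zeta\|^2-\Omega.$$

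It follows that $\|v\|^2\ge2\langle\zeta,v\rangle-\|\zeta\|^2\ge\|\zeta\|^2-2\Omega$. Lemma 1 gives $\|D^Tv\|^2\ge\kappa'\|v\|^2$, and the result follows. □

## §3. Global Error Estimates for the Relaxation Method

In this section we assume $\rho<1$. Fix $r>0$ with $\rho\le r<1$, and put

$$\alpha:=1-t,\quad\gamma:=1-r,\quad A:=t\tau DD^T,\quad M:=I-A,$$

$$B:=rI-M=A-\gamma I,\qquad C:=rI+M=(1+r)I-A.$$

By (1.3), we have $|\alpha|\le r$, $\gamma\le t\tau\kappa$, and $\|M\|\le1$, and the matrix $C-(r-\rho)I$ is positive semidefinite. With $\kappa'=\gamma/(t\tau)$, the conclusion of Lemma 2 becomes

$$\langle B\zeta,\zeta\rangle\ge-2\gamma\,\Omega.\tag{3.1}$$

For a run of (1.2), define

$$p_k:=\pi(b^k),\quad x_k:=b^k-p_k,\quad d_k:=p_{k+1}-p_k,\quad\omega_k:=\langle x_{k+1}-x_k,d_k\rangle.$$

Then $Ad_k=0$, and (2.2) gives

$$\langle x_{k+1},d_k\rangle\ge0\ge\langle x_k,d_k\rangle.\tag{3.2}$$

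In particular, $\omega_k\ge0$. Finally, let

$$s_k:=x_{k+1}+rx_k,\quad e_k:=x_{k+1}-rx_k,\quad E_k:=\langle Ce_k,e_k\rangle\ge0,\quad V_k:=\langle(r^2I-\alpha M)x_k,x_k\rangle.$$

Our use of exponentially weighted quadratic inequalities, here and in §4, is in the spirit of Lessard, Recht, and Packard [7]. The new difficulty is that the reference point $p_k$ moves. The next lemma shows that its motion contributes terms of a favorable sign. They will absorb the defect $\Omega$ in (3.1).

**Lemma 3.** *For every $k\ge0$,*

$$\langle x_{k+1}-\alpha x_k,\,x_{k+1}-Mx_k\rangle+(1+\alpha)\omega_k+\|d_k\|^2\le0.\tag{3.3}$$

*Equivalently,*

$$2(V_{k+1}-r^2V_k)+(r-\alpha)\langle Bs_k,s_k\rangle+(r+\alpha)E_k+4r^2\big((1+\alpha)\omega_k+\|d_k\|^2\big)\le0.\tag{3.4}$$

*Proof.* By (1.2) and (2.1), $y^k$ and $p_k$ are the projections onto $K$ of two points whose difference is $(I-\tau DD^T)x_k$. A projection is firmly nonexpansive, so

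$$\langle y^k-p_k,\ y^k-p_k-(I-\tau DD^T)x_k\rangle\le0.$$

Multiply by $t^2$ and use $t(y^k-p_k)=x_{k+1}-\alpha x_k+d_k$. This gives

$$\langle x_{k+1}-\alpha x_k+d_k,\ x_{k+1}-Mx_k+d_k\rangle\le0.$$

Since $Md_k=d_k$, the terms linear in $d_k$ add up to $2\langle x_{k+1},d_k\rangle-(1+\alpha)\langle x_k,d_k\rangle$. By (3.2) and $1+\alpha\le2$, this is at least $(1+\alpha)\omega_k$. This proves (3.3).

Next, we have

$$2r(x_{k+1}-\alpha x_k)=(r-\alpha)s_k+(r+\alpha)e_k,\qquad 2r(x_{k+1}-Mx_k)=Bs_k+Ce_k.$$

Moreover, $(r-\alpha)C+(r+\alpha)B=2(r^2I-\alpha M)$ and $\langle(r^2I-\alpha M)s_k,e_k\rangle=V_{k+1}-r^2V_k$. So (3.4) is (3.3) multiplied by $4r^2$. □

**Theorem 1.** *Suppose that $\rho<1$ and that $b^0$ is admissible. Let $r$ satisfy $\rho\le r<1$ and $r>|1-t|$. If $t>1$, suppose also that $r\ge(1+t)/3$. Then, for every $f$ and every $k\ge0$,*

$$\operatorname{dist}(b^k,S)\le\frac{4\,r^k}{\sqrt{r(r-|1-t|)}}\operatorname{dist}(b^0,S),\qquad \|u^{k+1}-u^*\|\le\tau\sqrt L\,\operatorname{dist}(b^k,S).\tag{3.5}$$

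*In particular, one may take $r=\rho$ whenever $1-\rho<t\le\max\{1,3\rho-1\}$. For $t=1$ we have $\operatorname{dist}(b^{k+1},S)\le\rho\operatorname{dist}(b^k,S)$ at every step.*

*Proof.* The second inequality in (3.5) follows from $u^{k+1}-u^*=-\tau D^Tx_k$. For the first, it suffices to prove

$$r(r-|\alpha|)\|x_k\|^2\le V_k\le16\,r^{2k}\|x_0\|^2.\tag{3.6}$$

We have

$$r^2I-\alpha M=r(r-\alpha)I+\alpha B=r(r+\alpha)I-\alpha C.$$

If $t\le1$, then every $b^k$ lies in $K$, so $\langle Bx_k,x_k\rangle\ge0$ by Lemma 1. If $t>1$, then $-\alpha C$ is positive semidefinite. This proves the left inequality in (3.6). Note also that $V_k\le2\|x_k\|^2$. For the right inequality we distinguish two cases.

*Case 1: $t\le1$.* Apply Lemma 2 to $b^k,b^{k+1}\in K$ with weights $r,1$. Then $\zeta=s_k$ and $\Omega=r\omega_k$. By (3.1),

$$(r-\alpha)\langle Bs_k,s_k\rangle\ge-2r(r-\alpha)\gamma\omega_k\ge-2r^2\omega_k.$$

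Now (3.4) gives $V_{k+1}\le r^2V_k$, and (3.6) follows. If $t=1$, then $V_k=r^2\|x_k\|^2$. So $\|x_{k+1}\|\le r\|x_k\|$ for all $r\in(\rho,1)$, which proves the last assertion of the theorem.

*Case 2: $t>1$.* Put $a:=t-1=-\alpha\in(0,1)$. The hypothesis $r\ge(2+a)/3$ implies

$$r\ge2/3,\qquad1-a\ge3\gamma,\qquad r-a\ge2\gamma.\tag{3.7}$$

For a sequence of numbers $(X_j)$, write $[X]_k:=X_{k+1}+raX_k$. Add (3.4) at index $k+1$ to $ra$ times (3.4) at index $k$. We obtain

$$2([V]_{k+1}-r^2[V]_k)+(r+a)[\langle Bs,s\rangle]_k+(r-a)[E]_k+4r^2\big((1-a)[\omega]_k+[\|d\|^2]_k\big)\le0.\tag{3.8}$$

Let $\zeta:=s_{k+1}+as_k$ and $\chi:=s_{k+1}-rs_k=e_{k+1}+re_k$. Direct expansion shows that

$$(r+a)[\langle Bs,s\rangle]_k=r\langle B\zeta,\zeta\rangle+a\langle B\chi,\chi\rangle.\tag{3.9}$$

We bound the two terms on the right from below. The matrix $(1+r)B+\gamma C=2rA$ is positive semidefinite, and so is $C$. Since $2a\le1+r$ and $2r\le1+r$, we get

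$$a\langle B\chi,\chi\rangle\ge-\frac{a\gamma}{1+r}\langle C\chi,\chi\rangle\ge-\frac{2a\gamma}{1+r}(E_{k+1}+r^2E_k)\ge-\gamma[E]_k.\tag{3.10}$$

The iterates need not lie in $K$. However,

$$ra\,b^k+(r+a)b^{k+1}+b^{k+2}=t(ry^k+y^{k+1}),$$

and the weights $ra,\ r+a,\ 1$ have sum $t(1+r)$. So the corresponding average of $b^k,b^{k+1},b^{k+2}$ lies in $K$. Since $\zeta=ra\,x_k+(r+a)x_{k+1}+x_{k+2}$, inequality (3.1) holds with

$$\Omega=ra(r+a)\omega_k+(r+a)\omega_{k+1}+ra\langle x_{k+2}-x_k,\,d_k+d_{k+1}\rangle.$$

By (3.2),

$$\begin{aligned}
\langle x_{k+2}-x_k,d_k\rangle&=\langle e_{k+1},d_k\rangle+\langle rx_{k+1}-x_k,d_k\rangle\le\langle e_{k+1},d_k\rangle+\omega_k,\\
r\langle x_{k+2}-x_k,d_{k+1}\rangle&=\langle e_k,d_{k+1}\rangle+\langle rx_{k+2}-x_{k+1},d_{k+1}\rangle\le\langle e_k,d_{k+1}\rangle+\omega_{k+1}.
\end{aligned}$$

As $r+a+1\le3$ and $r+2a\le3$, it follows that

$$\Omega\le3[\omega]_k+ra\langle e_{k+1},d_k\rangle+a\langle e_k,d_{k+1}\rangle.$$

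We have $Cd_j=(1+r)d_j$. Evaluating the nonnegative quadratic form of $C$ at $e_i-d_j/(1+r)$, we find that $2\langle e_i,d_j\rangle\le E_i+\|d_j\|^2$ for all $i$ and $j$. Therefore

$$2r\Omega\le6r[\omega]_k+[E]_k+[\|d\|^2]_k.\tag{3.11}$$

Substituting (3.9), (3.1), (3.10), and (3.11) into (3.8), we arrive at

$$2([V]_{k+1}-r^2[V]_k)+(r-a-2\gamma)[E]_k+\big(4r^2(1-a)-6r\gamma\big)[\omega]_k+(4r^2-\gamma)[\|d\|^2]_k\le0.$$

The last three coefficients are nonnegative by (3.7). Hence $[V]_{k+1}\le r^2[V]_k$.

It remains to bound $[V]_0$. By (3.3),

$$0\ge2\langle x_1-\alpha x_0,x_1-Mx_0\rangle=\|x_1\|^2-\|\alpha x_0\|^2-\|Mx_0\|^2+\|x_1-\alpha x_0-Mx_0\|^2.$$

Thus $\|x_1\|^2\le2\|x_0\|^2$ and $[V]_0\le6\|x_0\|^2$. For $k\ge1$ we conclude that

$$V_k\le[V]_{k-1}\le6r^{2k-2}\|x_0\|^2\le16r^{2k}\|x_0\|^2,$$

because $r\ge2/3$. Together with $V_0\le2\|x_0\|^2$, this proves (3.6). □

If $b^0\in K$, then $\operatorname{dist}(b^0,S)\le2\sqrt m/\lambda$. In that case (3.5) gives a bound that does not depend on $f$.

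## §4. The Exact Convergence Factor

Theorem 1 does not reach the factor $\rho$ when $t>\max\{1,3\rho-1\}$. We close this gap by showing that no run can have a dual convergence factor strictly between $\rho$ and $1$. The argument allows the set of truncated coordinates to change infinitely often. It uses a quadratic form that may take either sign, a device familiar from the theory of exponential dichotomies.

**Theorem 2.** *Let $t>0$ and $\tau>0$, and let $\rho$ be given by (1.3).*

*(a) If $\rho<1$, then for every $f$ and every admissible $b^0$, the sequence $(b^k)$ converges to a point of $S$, and*

$$\limsup_{k\to\infty}\|u^k-u^*\|^{1/k}\le\rho.$$

*(b) If $\rho<1$, there exist $f$, $b^0\in K$, and $c>0$ such that $\|u^{k+1}-u^*\|=c\rho^k$ for all $k\ge1$.*

*(c) If $\rho\ge1$, there exist $f$ and an admissible $b^0$ for which $(u^k)$ does not converge. If $t\ge2$ or $t\tau L=2$, one can take $b^0=0$.*

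*Proof.* (a) The map $cut(\cdot,1/\lambda)$ is nonexpansive, so

$$\|b^{k+1}-b^k\|=t\|(y^k-p_k)-x_k\|\le t(2+\tau L)\|x_k\|.$$

Hence $b^k$ converges to some $b^\infty\in S$, and $z_k:=b^k-b^\infty$ is $O(r^k)$ for each $r$ allowed in Theorem 1. Let $R:=\limsup_k\|z_k\|^{1/k}$. Then $R<1$. Since $u^{k+1}-u^*=-\tau D^Tz_k$, it suffices to show that $R\le\rho$. If $t\le1$, every $r\in(\rho,1)$ is allowed, and we are done.

Let $t=1+a>1$, and suppose that $\rho<R<1$. Take $r:=R$ in the definitions of $B$ and $C$, and put $h_k:=z_{k+1}-rz_k$. Let $w^k:=b^k+Du^{k+1}$ and $w^\infty:=b^\infty+Du^*$, and define

$$\xi_k:=t(w^k-w^\infty)=(tI-A)z_k,\qquad Y_k:=t(y^k-b^\infty)=z_{k+1}+az_k.$$

We have $w^k\to w^\infty$ and $b^\infty=cut(w^\infty,1/\lambda)$. So there is $k_0$ such that, for all $k\ge k_0$ and all $i$,

$$(Y_k)_i=\begin{cases}(\xi_k)_i&\text{if }|w_i^\infty|<1/\lambda,\\ 0&\text{if }|w_i^\infty|>1/\lambda,\\ \min\{(\xi_k)_i,0\}&\text{if }w_i^\infty=1/\lambda,\\ \max\{(\xi_k)_i,0\}&\text{if }w_i^\infty=-1/\lambda.\end{cases}\tag{4.1}$$

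For the rest of the proof of (a), let $k\ge k_0$. We draw two consequences from (4.1).

First, $Y_k=P_k\xi_k$ for a diagonal matrix $P_k$ with entries $0$ and $1$. Thus $z_{k+1}=T_kz_k$, where $T_k:=(1-t)I+P_k(tI-A)$. After a permutation of coordinates, $T_k$ is block triangular. Its diagonal blocks are $(1-t)I$ and a principal submatrix of $I-A$. Its eigenvalues therefore lie in $[-\rho,\rho]\cup\{1\}$, and $T_k-rI$ is invertible. Only finitely many matrices $T_k$ are possible. So there are $c_1,c_2>0$ with

$$c_1\|z_k\|\le\|h_k\|\le c_2\|z_k\|.\tag{4.2}$$

Second, (4.1) shows, one coordinate at a time, that

$$\langle Y_{k+1}-\xi_{k+1},Y_{k+1}\rangle=0\quad\text{and}\quad\langle Y_{k+1}-\xi_{k+1},Y_k\rangle\ge0.$$

Since $Y_{k+1}-\xi_{k+1}=h_{k+1}+Bz_{k+1}$ and $Y_{k+1}-rY_k=h_{k+1}+ah_k$, we obtain

$$\langle h_{k+1}+Bz_{k+1},\ h_{k+1}+ah_k\rangle\le0.\tag{4.3}$$

Let $G_k:=\big(1-\frac a{2r}\big)\|h_k\|^2+\langle Bz_k,h_k\rangle$. Combining (4.3) with $2\langle h_{k+1},h_k\rangle\ge-\|h_{k+1}\|^2/r-r\|h_k\|^2$, we get

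$$G_{k+1}-r^2G_k\le-r(r-a)\|h_k\|^2-\langle B(r^2z_k+az_{k+1}),h_k\rangle.$$

Now $r^2z_k+az_{k+1}=\frac{r+a}2(z_{k+1}+rz_k)-\frac{r-a}2h_k$ and $2rI-B=C$. Therefore $\Phi_k:=G_k+\frac{r+a}2\langle Bz_k,z_k\rangle$ satisfies

$$\Phi_{k+1}\le r^2\Phi_k-\frac{r-a}2\langle Ch_k,h_k\rangle.$$

Because $r>\rho$, we have $r>a$, and $C$ is positive definite. By (4.2), $|\Phi_k|\le c_3\|z_k\|^2$ for some constant $c_3$, and there is $\eta\in(0,r^2)$ such that

$$\Phi_{k+1}\le r^2\Phi_k-\eta|\Phi_k|-\eta\|z_k\|^2.\tag{4.4}$$

Suppose that $\Phi_j<0$ for some $j\ge k_0$. Then (4.4) gives $|\Phi_k|\ge(r^2+\eta)^{k-j}|\Phi_j|$ for $k\ge j$, so $R^2\ge r^2+\eta$. Suppose instead that $\Phi_k\ge0$ for all $k\ge k_0$. Then (4.4) gives both $\Phi_{k+1}\le(r^2-\eta)\Phi_k$ and $\eta\|z_k\|^2\le r^2\Phi_k$, so $R^2\le r^2-\eta$. Each alternative contradicts $r=R$. This proves (a).

Parts (b) and (c) follow from four examples. When $\rho<1$, part (a) identifies $u^*$ as the limit of $u^k$.

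*Example 1: the factor $|1-t|$.* Since $D$ has no zero rows, we can choose $g$ such that $Dg$ has no zero entry. Put $\beta:=\operatorname{sign}(Dg)/\lambda$. Then $D^T\beta\ne0$, because $\langle D^T\beta,g\rangle=\|Dg\|_1/\lambda$. Take $b^0=0$ and $f=\sigma g$ with $\sigma$ large. If $t\le2$, the numbers $\alpha^k$ are bounded, and induction gives

$$y^k=\beta,\qquad b^k=(1-\alpha^k)\beta,\qquad u^{k+1}=f-\tau D^T\beta+\alpha^k\tau D^T\beta.$$

This proves (b) when $\rho=|1-t|$, and (c) when $t=2$.

If $t>2$, the same formulas hold for any prescribed number of steps, provided $\sigma$ is large enough. Let $\Lambda:=\frac t{t-2}\max_{y\in K}\|D^Ty\|$. We can thus arrange that $\|D^Tb^j\|>\Lambda$ for some $j$. By (1.2),

$$\|D^Tb^{k+1}\|-\Lambda\ge(t-1)(\|D^Tb^k\|-\Lambda)$$

for all $k$. So $(u^k)$ is unbounded, and (c) holds.

*Example 2: the factor $t\tau L-1$.* Suppose that $t\tau L\le2$, and put $\theta:=1-t\tau L$. Let $x\ne0$ satisfy $DD^Tx=Lx$. Take $b^0=0$ and $f=\varepsilon\tau D^Tx\neq0$. For small $\varepsilon>0$ no truncation occurs, and

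$$b^k=\varepsilon(1-\theta^k)x,\qquad u^{k+1}=\theta^kf.$$

This proves (b) when $\rho=t\tau L-1$, and (c) when $t\tau L=2$.

*Example 3: the factor $1-t\tau\kappa$.* Suppose that $\rho=1-t\tau\kappa$. Choose an index set $H$ whose principal submatrix of $DD^T$ has the eigenvalue $\kappa$. Let $x$ be a corresponding eigenvector, extended by zero outside $H$. Then $\|D^Tx\|^2=\kappa\|x\|^2>0$. Define

$$\beta_i:=0\quad(i\in H),\qquad\beta_i:=-\operatorname{sign}\big((DD^Tx)_i\big)/\lambda\quad(i\notin H),$$

with $\operatorname{sign}0=0$. Take $f=\tau D^T\beta$ and $b^0=\beta+\varepsilon x$, where $\varepsilon>0$ is so small that $\varepsilon(1+\tau\kappa)x\in K$. Then $b^0\in K$.

If $b^k=\beta+\varepsilon\rho^kx$, then $u^{k+1}=-\varepsilon\rho^k\tau D^Tx$. Outside $H$, our choice of signs gives $y_i^k=\beta_i$. On $H$ we have $y_i^k=\varepsilon\rho^k(1-\tau\kappa)x_i$. Hence $b^{k+1}=\beta+\varepsilon\rho^{k+1}x$. By induction these formulas hold for all $k$, which completes the proof of (b).

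*Example 4: a cycle.* It remains to prove (c) when $t<2$ and $t\tau L>2$. Let $v$ maximize $\langle(A-2I)v,v\rangle$ over $K$. The maximum is positive, so $D^Tv\ne0$. The first-order optimality condition gives

$$v=cut\big(v+(2-t)^{-1}(A-2I)v,\ 1/\lambda\big).$$

Take $f=0$ and $b^0=\frac t{2-t}v$, which is admissible. Then

$$b^0+Du^1=-v-(2-t)^{-1}(A-2I)v.$$

So $y^0=-v$ and $b^1=-b^0$. For $f=0$ the iteration map is odd. Hence $u^{k+1}=(-1)^ku^1$ with $u^1\ne0$. □

By (1.3), the least possible value of $\rho$ is $(L-\kappa)/(L+\kappa)$. It is attained exactly when

$$t\tau=\frac2{L+\kappa}\quad\text{and}\quad|1-t|\le\frac{L-\kappa}{L+\kappa}.$$

Moreover, the pair $(t,\tau)$ never has a smaller worst-case factor than the pair $(1,t\tau)$. Thus a small $t$ permits large steps $\tau$, but it does not improve the worst-case factor.

## §5. Application to the Total Variation Model

Let $D=\nabla$. This is an oriented incidence matrix of the grid graph whose vertices are the pixels and whose edges join neighboring pixels.

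We use two facts from spectral graph theory. First, the Laplacian of a path with $q$ vertices has the eigenvalues $4\sin^2(j\pi/(2q))$, $j=0,\dots,q-1$. Second, by a theorem of Fiedler [2], the smallest positive Laplacian eigenvalue of any connected graph with $q\ge2$ vertices is at least $4\sin^2(\pi/(2q))$.

**Theorem 3.** *For the anisotropic TV model on $N\times N$ images,*

$$L=8\cos^2\frac\pi{2N},\qquad\kappa=4\sin^2\frac\pi{2N^2}.$$

*Consequently, the scheme (1.2) converges for all $f$ and all admissible $b^0$ if and only if*

$$t<2\quad\text{and}\quad\tau<\frac1{4t\cos^2(\pi/(2N))}.\tag{5.1}$$

*Under (5.1), its largest convergence factor over these data is*

$$\rho=\max\Big\{|1-t|,\ \ 1-4t\tau\sin^2\frac\pi{2N^2},\ \ 8t\tau\cos^2\frac\pi{2N}-1\Big\}.$$

*If, in addition, $5N^{-4}\le t\le2-15N^{-4}$ and $b^0=0$, then for every $f$ and every $k\ge0$,*

$$\frac{\|u^{k+1}-u^*\|}N\le\frac{16\,\rho^k}{\mu\sqrt{\rho(\rho-|1-t|)}}.\tag{5.2}$$

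*For arbitrary $b^0\in K$, the same estimate holds with $32$ in place of $16$.*

*Proof.* The grid is the Cartesian product of two paths with $N$ vertices. Hence $L=8\sin^2((N-1)\pi/(2N))=8\cos^2(\pi/(2N))$.

For a set $H$ of edges, let $D_H$ consist of the corresponding rows of $D$. The principal submatrix $D_HD_H^T$ has the same positive eigenvalues as $D_H^TD_H$, which is the Laplacian of the subgraph with edge set $H$. Each component of this subgraph has at most $N^2$ vertices. So $\kappa\ge4\sin^2(\pi/(2N^2))$ by Fiedler's theorem. Equality is attained by the path that visits all pixels, traversing the rows in alternating directions. The next two assertions now follow from Theorem 2.

Under (5.1) we have $1-\rho\le t\tau\kappa<2\kappa/L<5N^{-4}$, since $L\ge4$ and $\kappa\le\pi^2N^{-4}$. Thus $1-\rho<t\le3\rho-1$ in the stated range of $t$, and Theorem 1 applies with $r=\rho$. We also have $\sqrt{Lm}\le4N$, $\operatorname{dist}(0,S)\le\sqrt m/\lambda$, and $\tau/\lambda=1/\mu$. This gives (5.2). For $b^0\in K$, use $\operatorname{dist}(b^0,S)\le2\sqrt m/\lambda$. □

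Since $1/t\ge2-t$, condition (5.1) is weaker than the condition $\tau\le(2-t)/4$ of [5] for every $t\in(0,2)$. For the values $t=\tau=1/2$ and $b^0=0$ used in the experiments of [5], estimate (5.2) yields

$$\frac{\|u^{k+1}-u^*\|}N\le\frac{30}\mu\cos^{2k}\frac\pi{2N^2}.$$

Example 3 uses a nonzero initial vector, whereas the scheme in [5] starts from $b^0=0$. We now show that convergence of the same slow order occurs from zero. The image we construct contains a long winding valley of width one pixel.

**Theorem 4.** *Let $D=\nabla$ and $N\ge3$, and assume (5.1). Put $\ell:=(N-1)\lfloor(N-1)/2\rfloor+1$. Then there exist an image $f$ and a constant $c>0$ such that the run with $b^0=0$ satisfies*

$$\|u^{k+1}-u^*\|\ge c\,\Big|1-4t\tau\sin^2\frac\pi{2\ell}\Big|^k,\qquad k=1,2,\dots.$$

*Proof.* Let $q:=\lfloor(N-1)/2\rfloor$. Take the pixels $(2i,j)$ with $1\le i\le q$ and $2\le j\le N-1$. Join these $q$ segments into one path by the $q-1$ pixels $(3,N-1),(5,2),(7,N-1),\dots$. Extend the first end by $(2,1)$. Extend the other end by the adjacent border pixel of row $2q$, namely $(2q,N)$ if $q$ is odd and $(2q,1)$ if $q$ is even.

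The resulting set $\Gamma$ has $\ell$ pixels. The set $H$ of all grid edges with both ends in $\Gamma$ forms a path. Its two end pixels have degree $3$ in the grid, and its other pixels have degree $4$. So each pixel of $\Gamma$ has exactly two neighbors outside $\Gamma$.

Let $g$ vanish on $\Gamma$ and take distinct positive values elsewhere. Put $\beta:=\operatorname{sign}(Dg)/\lambda$. Then $Dg$ and $\beta$ vanish exactly on $H$. At every pixel of $\Gamma$ we have $D^T\beta=-2/\lambda$. Hence $DD^T\beta$ vanishes on $H$.

Let $\nu:=4\sin^2(\pi/(2\ell))$ and $\theta:=1-t\tau\nu$. Let $x$ be an eigenvector of $D_HD_H^T$ for the eigenvalue $\nu$, extended by zero. Since $0<\nu\le L$, we have $|\theta|<1$. Take $f:=\sigma g+\varepsilon\tau D^Tx$, with $\varepsilon>0$ small and $\sigma$ large. We claim that

$$b^k=(1-\alpha^k)\beta+\varepsilon(1-\theta^k)x.$$

This is true for $k=0$. If it is true for $k$, then

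$$u^{k+1}=\sigma g-(1-\alpha^k)\tau D^T\beta+\varepsilon\theta^k\tau D^Tx.$$

Outside $H$, the term $\sigma Dg$ dominates $b^k+Du^{k+1}$, uniformly in $k$, so $y^k=\beta$ there. On $H$, we have $b^k+Du^{k+1}=\varepsilon(1-\theta^k+\tau\nu\theta^k)x$, which is not truncated if $\varepsilon(2+\tau\nu)x\in K$. Substitution in (1.2) proves the claim for $k+1$.

By Theorem 2, $u^*=\sigma g-\tau D^T\beta$. Thus

$$u^{k+1}-u^*=\alpha^k\tau D^T\beta+\varepsilon\theta^k\tau D^Tx.$$

The two terms are orthogonal, because $\langle DD^T\beta,x\rangle=0$. The theorem follows with $c=\varepsilon\tau\sqrt\nu\,\|x\|$. □

Let $\rho_0$ be the supremum of the convergence factors over all images when $b^0=0$. Fix $t\in(0,2)$ and $\tau\le1/(4t)$. Then $t\tau L-1\le\cos(\pi/N)$, so $\rho=1-t\tau\kappa$ for large $N$. Also $\ell\sim N^2/2$. Theorems 3 and 4 therefore give

$$(1-o(1))\frac{\pi^2t\tau}{N^4}\le1-\rho_0\le(4+o(1))\frac{\pi^2t\tau}{N^4}\qquad(N\to\infty).\tag{5.3}$$

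## §6. Conclusion

For the model (1.1), the number $\rho$ in (1.3) determines both when the relaxation method converges from all admissible initial vectors and how fast it converges in the worst case. For anisotropic TV denoising this number has a closed form. The slow mode is that of a path through all $N^2$ pixels. This explains why $1-\rho$ is at most of order $N^{-4}$, although the smallest positive eigenvalue of the full grid Laplacian has order $N^{-2}$. These statements concern worst-case images and high accuracy. They do not conflict with the good visual results reported in [5] after a few iterations.

Since $D$ is arbitrary in Theorems 1 and 2, they also apply when (1.2) is used for the high-order difference model of [5]. They do not cover the isotropic model, or the second relaxation method of [5], which averages the primal variable.

Three questions remain open. For the fixed start $b^0=0$, (5.3) determines the leading constant only within a factor of $4$. Our example of divergence for $t<2$ and $t\tau L>2$ starts from a nonzero vector, and we have not shown that divergence from zero occurs throughout that range. Finally, for $t>\max\{1,3\rho-1\}$ we have found the exact convergence factor, but our estimate with a constant independent of $f$ has the larger ratio $(1+t)/3$.
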